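\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Price of a Fixed Calendar\\ or\\
Making a Schedule of Independent Sets Periodic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Holiday Gathering Problem of Amir, Kapah, Kopelowitz, Naor and Porat,
an independent set of a conflict graph is served on every holiday. We ask what
periodicity costs on a \emph{given} graph. Suppose that some schedule serves
each node $v$ at least once in every $w_v$ holidays. By what factor must these
waits grow if each node is to be served at exactly equal intervals?

On a clique a factor of $2$ suffices. We prove that the worst-case factor is
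$\ln k\pm O(\ln\ln k)$ on $k$-colorable graphs and $\Theta(\log n)$ on
$n$-node graphs. For nondecreasing $f$, periods $O(f(w_v))$ can be guaranteed
on all graphs if and only if $\sum_w 1/f(w)$ converges. Thus the Kraft-type
barrier known for coloring-based schedules applies to all periodic schedules.

We also determine the cost of calendars that are only required to have short
descriptions. Suppose that all $w_v\le k$ and that $v$ must name its calendar
with $b(w_v)$ bits, where $b$ is nondecreasing and
$b(w)\ge\max\{4,\log^2w\}$. Up to absolute constants, the worst-case factor is
the number of iterations of $w\mapsto w\,b(w)$ needed to get from $1$ past $k$.
\end{abstract}

\section{Introduction}

Imagine a clan that has already settled who hosts whom for the holidays.
In-laws are never asked to host in the same year, and every couple knows a
bound on how long it will wait for its next turn. The only complaint is that
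the dates are irregular and have to be looked up in an enormous table. Each
couple would prefer a rule such as ``every seventh year, starting next year''.
How much longer will they have to wait in exchange?

The setting is the \emph{Holiday Gathering Problem} of Amir, Kapah,
Kopelowitz, Naor and Porat~\cite{AKKNP}. Families are the nodes of a conflict
graph, and the families that host on a given holiday, called \emph{happy},
form an independent set. The nodes may also be radios that interfere with
their neighbors. A radio with a periodic schedule stores two numbers and
sleeps between transmissions. The guarantees of~\cite{AKKNP} are stated in
terms of degrees or colors. A particular graph may admit much shorter waits
than its degrees suggest, so we measure a periodic schedule against the waits
that the graph actually admits.

\paragraph{Connection to coloring:} There is an easy way to make any schedule
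periodic. Color each node by the first holiday on which it is happy. The
coloring is legal, and a node that waits at most $w$ holidays gets one of the
first $w$ colors. The prefix-free scheme of~\cite{AKKNP} then gives this node
a period of roughly $w\log w\log\log w\cdots$. The logarithmic loss comes from
the Kraft-type inequality $\sum_c1/f(c)\le1$, which holds when color $c$ waits
at most $f(c)$ holidays and different colors are never happy together.

\paragraph{Is the coloring wasteful?} It appears to be, since it keeps one
date from each calendar and ignores the rest. In two basic cases the loss is
indeed avoidable. On a clique it is enough to round the waits up to powers of
two. On any graph the waits $\deg(v)+1$ are attainable, and they too can be
made periodic at the cost of a factor of two~\cite{AKKNP}. One might therefore
expect that a constant factor always suffices. We show that it does not, and
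that coloring by the first holiday is optimal in the worst case, including the
leading constant as a function of the chromatic number.

\subsection{Our Goals}

We start from a schedule in which node $v$ waits at most $w_v$ holidays, and
call $w_v$ the \emph{demand} of $v$. We look for a new schedule with the first
of the following properties and one of the other two.
\begin{itemize}
\item {\bf Demand-bound:} The new wait of $v$ is at most $\alpha w_v$ for a
small \emph{stretch} $\alpha$, or at most $f(w_v)$ for a function $f$ that
does not depend on the graph.
\item {\bf Periodic:} The happy holidays of each node form one residue class.
\item {\bf Lightweight:} Each node can name its calendar with a number of bits
that depends only on its own demand.
\end{itemize}

\subsection{Our Results and Techniques}

\begin{enumerate}
\item {\bf The price of periodicity.} On $k$-colorable graphs the worst-case
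stretch of the best periodic schedule is $\ln k\pm O(\ln\ln k)$
(Theorems~\ref{t:upper} and~\ref{t:lnk}). The lower bound holds even if the
gaps of each node in the original schedule differ by only $O(\ln^{10}k)$.
These instances are very large, but smaller ones show that on $n$-node graphs
the answer is $\Theta(\log n)$ (Theorem~\ref{t:logn}).

\item {\bf Bounds that do not depend on the graph.} For nondecreasing $f$,
periods $O(f(w_v))$ can always be achieved if and only if
$\sum_w1/f(w)<\infty$ (Theorem~\ref{t:kraft}). For example, periods
$O(w\log^2 2w)$ are possible and periods $O(w\log 2w)$ are not.

\item {\bf The price of being lightweight.} Suppose that demands are at most
$k$ and that a node of demand $w$ has $b(w)$ bits, where $b$ is nondecreasing
and $b(w)\ge\max\{4,\log^2w\}$. Theorem~\ref{t:light} determines the
worst-case stretch up to absolute constants. For $b(w)$ of order $\log^2w$,
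$w$ and $2^w$, it has order $\log k/\log\log k$, $\log\log k$ and $\log^*k$,
respectively. It is unbounded for every $b$.
\end{enumerate}

The upper bounds are short, and our main contribution is the lower bounds.
These make no assumption about the moduli or about how the schedule is
computed. The nodes of our graphs are slightly perturbed periodic calendars,
two of which are adjacent when they are disjoint. We show that every
independent set consists, with few exceptions, of calendars through one common
date, its \emph{center}. Any new schedule is thus essentially a sequence of old
dates. We then show that a typical periodic node sees the \emph{same} center on
two consecutive happy holidays, because there are too few arithmetic
progressions for anything else. So for each scale $g$ about $g$ different
centers recur within about $\alpha g$ holidays, and a Kraft-type inequality for
the centers follows.

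\subsection{Related Work}

On a clique, meeting given demands is the pinwheel problem of Holte et
al.~\cite{Holte}, where rounding to powers of two already appears. Its density
threshold was determined by Kawamura~\cite{Kawamura}. Perfectly periodic
schedules without a conflict graph were studied by Bar-Noy, Nisgav and
Patt-Shamir~\cite{BNP} and by Brakerski, Nisgav and Patt-Shamir~\cite{BrNP}.
Lemma~\ref{l:pack} is a version of their method of interleaving several
doubling sequences of periods.

Fair and regular schedules on conflict graphs were considered by Bar-Noy,
Mayer, Schieber and Sudan~\cite{BMSS}. Jones and Modiano~\cite{JM} study
\emph{pinwheel coloring}, in which a node is always scheduled with the same
independent set. Extracting a coloring from a schedule, and giving the colors
disjoint residue classes, both come from~\cite{AKKNP}. The lower bound proved
there assumes that different colors are never happy together. That paper also
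conjectures a separation between periodic and general schedules as a function
of the degree, which is a different question from ours.

Another logarithmic gap is known in this area. In general independence systems
on $n$ elements, turning achievable \emph{average} frequencies into bounded
waits costs a factor of $\Theta(\log n)$, by Cicerone et al.~\cite{Cicerone}
and Mendoza-Cadena, Merino, Nielsen and Schewior~\cite{MMNS}. The hard instances
there have no good schedule of any kind, whereas ours have one that is almost
periodic.

That large intersecting families are close to stars is a classical
theme~\cite{HM,DF}. The form we need compares families at different scales. We
prove it in the Appendix, using the spectral approach of Alon, Dinur, Friedgut
and Sudakov~\cite{ADFS} and the tensorization of maximal
correlation~\cite{Wits}.

\section{Preliminaries}

Graphs are finite and holidays are numbered $0,1,2,\dots$. We write $\log$ for
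$\log_2$, and $H_j=\sum_{i\le j}1/i$. Intervals are intervals of integers.

\begin{definition}
A {\em schedule} for a graph $G$ gives each node $v$ a {\em calendar} $A_v$,
the set of holidays on which $v$ is {\em happy}, so that adjacent nodes have
disjoint calendars. The {\em wait} of $v$ is the least $P$ such that $A_v$
meets every interval of $P$ holidays. The schedule is {\em periodic} if every
$A_v$ is a residue class. The wait of $v$ is then its modulus, or
{\em period}.
\end{definition}

\begin{definition}
An {\em instance} is a graph with a positive integer {\em demand} $w_v$ at each
node. A schedule has {\em stretch} $\alpha$ if every $v$ has wait at most
$\alpha w_v$. The instance is {\em feasible} if it has a schedule of stretch
$1$.
\end{definition}

\begin{observation}\label{o:color}
In a schedule of stretch $1$, the colors $c(v)=1+\min A_v$ are legal and
satisfy $c(v)\le w_v$. In particular, a feasible instance with demands at most
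$k$ is $k$-colorable.
\end{observation}

We also need the usual greedy construction of a prefix-free code.

\begin{observation}\label{o:greedy}
Let $p_1\mid p_2\mid\cdots\mid p_s$, and let $U$ be a union of residue classes
modulo $p_1$ whose density is at least $\sum_i1/p_i$. Then $U$ contains
pairwise disjoint residue classes with moduli $p_1,\dots,p_s$.
\end{observation}

\begin{proof}
Choose the classes in order. At step $i$ the unused part of $U$ is a union of
classes modulo $p_i$ and has positive density.
\end{proof}

\section{A Periodic Demand-bound Algorithm}\label{s:upper}

We begin with the algorithm that the lower bounds will match. Binary codes may
lose a factor of two in rounding, so we use a finer set of moduli.

\begin{lemma}\label{l:pack}
Let $R\ge4$ be a power of two, and let $q_1,\dots,q_s\ge1$ be reals with
\[
\sum_i\frac1{q_i}+\sum_{i:\,q_i<R^3}\frac1{q_i}\le1-\frac2R .
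\]
Then there are pairwise disjoint residue classes with moduli $p_i\le q_i$.
\end{lemma}

\begin{proof}
If $q_i<R^3$, round it down to a power of two $p_i$, so that $q_i/p_i\le2$.
Otherwise choose $j\ge0$ with $R\le q_i/(R^22^j)<2R$, let $r$ be the integer
part of this ratio, and put $p_i=R^2r2^j$. Then $q_i/p_i\le1+1/R$. Hence
$\sum_i1/p_i\le(1+1/R)(1-2/R)\le1-1/R$.

The moduli up to $R^2$ are powers of two. Place them first, by
Observation~\ref{o:greedy}. They fill a whole number of classes modulo $R^2$.
The remaining moduli are multiples of $R^2$ and lie in $R$ divisibility chains:
the powers of two, and the numbers $R^2r2^j$ for each $R<r<2R$. A chain whose
reciprocals sum to $\sigma$ fits into $\lceil R^2\sigma\rceil$ unused classes
modulo $R^2$, again by Observation~\ref{o:greedy}. In all we need at most
$R^2(1-1/R)+R=R^2$ classes.
\end{proof}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
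{\bf Algorithm -- First Holiday Coloring}

{\sf Input: a schedule of stretch $1$, a legal coloring
$\chi:V\to\{1,\dots,k\}$, and a parameter $\alpha$.
\begin{enumerate}
\item Put $c(v)=1+\min A_v$ if $w_v\le k$, and $c(v)=k+\chi(v)$ otherwise.
\item Choose disjoint residue classes $C_1,\dots,C_{2k}$, where $C_c$ has
modulus at most $\alpha\min\{c,k\}$.
\item Give $v$ the calendar $C_{c(v)}$.
\end{enumerate}}
{\bf end Algorithm}
\end{minipage}}

\begin{theorem}\label{t:upper}
For large $k$, every feasible instance on a $k$-colorable graph has a periodic
schedule of stretch $\ln k+3\ln\ln k+O(1)$.
\end{theorem}

\begin{proof}
Let $R$ be the power of two with $\ln k\le R<2\ln k$. For large $k$ we have
$R\ge4$ and $R^3\le k$. Put
\[
\alpha=\frac{H_k+1+H_{R^3}}{1-2/R}=\ln k+3\ln\ln k+O(1).
\]
The numbers $q_c=\alpha\min\{c,k\}$, $1\le c\le2k$, satisfy the hypothesis of
Lemma~\ref{l:pack}, so Step~2 can be carried out. The coloring $c$ is legal,
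and $\min\{c(v),k\}\le w_v$ for every $v$.
\end{proof}

\section{Lower Bounds for Periodic Schedules}\label{s:lower}

\subsection{The Conflict Graphs}

Let $X=\{0,\dots,N-1\}$, and call its elements \emph{points}. For a power of two
$m\ge2$, an \emph{$m$-window} is an interval $[im,(i+1)m)\subseteq X$. A
\emph{level} is a pair $(g,m)$ with $m\mid g$ and $g\mid N$. It has $g/m$
\emph{cohorts}, where cohort $r$ consists of the $m$-windows with
$i\equiv r\pmod{g/m}$. A \emph{transversal} of a set of disjoint windows is a
set consisting of one point from each. When only the levels are specified, $N$
is the least common multiple of their values of $g$.

\begin{definition}
A {\em layered instance} has finitely many levels. Each node $v$ belongs to one
level $(g,m)$, carries a transversal $S_v$ of one of its cohorts, and has demand
$g+m$. Nodes $u,v$ are adjacent if and only if $S_u\cap S_v=\emptyset$. The
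instance is {\em complete} if each level has exactly one node for each
transversal of each of its cohorts.
\end{definition}

Every layered instance is feasible. Indeed, let $v$ be happy on holiday $t$ when
$t\bmod N\in S_v$. Its first happy holiday is less than $g$, and its gaps lie
strictly between $g-m$ and $g+m$.

Write $\mu$ for the uniform probability measure on the nodes of a level. For
periodic schedules we use only two properties.
\begin{description}
\item[(S$_s$)] For every level $(g,m)$, every $1\le j\le s$ and all distinct
points $x_1,\dots,x_j$,
\[
\mu\{v:\ x_1,\dots,x_j\in S_v\}\le\frac1{g\,m^{j-1}}.
\]
\item[(C)] Every independent set $I$ has a \emph{center}: a point $x$ such that,
on all levels $(g,m)$ simultaneously,
\[
\mu\{v\in I:\ x\notin S_v\}\le\frac7{g\,m^{1/3}}.
\]
\end{description}

\begin{lemma}\label{l:center}
A complete layered instance satisfies {\rm(C)}, and {\rm(S$_s$)} for every $s$.
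\end{lemma}

\begin{proof}
Each cohort holds a fraction $m/g$ of the nodes of its level. Distinct points
$x_1,\dots,x_j$ lie in a common transversal only if they are in different
windows of one cohort, and then the measure in (S$_s$) is $(m/g)m^{-j}$.

For (C), note that the sets $S_v$, $v\in I$, pairwise intersect. Hence $I$ uses
at most one cohort on each level. It suffices to find $x$ such that, in each
cohort, the nodes of $I$ that miss $x$ form a fraction at most $7m^{-4/3}$ of
the cohort. We use Lemmas~\ref{l:cross} and~\ref{l:flat} of the Appendix.

Call a cohort \emph{focused} at a point $x$ of one of its windows if $I$
contains more than a fraction $m^{-1/2}$ of its transversals through $x$. If a
cohort is focused nowhere, then $I$ contains at most a fraction $7m^{-4/3}$ of
it by Lemma~\ref{l:flat}, and any $x$ will do for it.

If there are focused cohorts, choose one with the largest window length $m_1$,
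and a point $x$ at which it is focused. Take its members of $I$ that contain
$x$, and delete $x$ from each. We get a family $\mathcal A$ containing more than
a fraction $m_1^{-1/2}$ of the transversals of the remaining windows. Now take
any focused cohort, with window length $m\le m_1$, and let $\mathcal B$ be the
family of its members of $I$ that miss $x$. Every set in $\mathcal B$ meets
every set in $\mathcal A$. By Lemma~\ref{l:cross}, $\mathcal B$ forms a fraction
at most $4m_1^{1/2}/(m_1m)\le4m^{-3/2}$ of its cohort.
\end{proof}

\subsection{A Kraft Inequality for the Centers}

A node may be served through a different center on each of its happy holidays,
and this is how the original schedule avoids the Kraft inequality. The next
lemma shows that a periodic schedule cannot do the same.

\begin{lemma}\label{l:rec}
Consider a periodic schedule for a layered instance that satisfies {\rm(C)} and
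{\rm(S$_s$)}, where $s\ge2$. There is a finite list of positive numbers
$\gamma_x$ with $\sum_x1/\gamma_x\le1$ and the following property. If all
periods on a level $(g,m)$ are at most $P$, then at least $(1-\eta)g$ of the
$\gamma_x$ are at most $P$, where
\begin{equation}\label{e:eta}
\eta=\frac{7sP}{g\,m^{1/3}}+\frac{s^3P}{g\,m^{1/2}}+\frac{P^2}{g\,m^{s-1}} .
\end{equation}
\end{lemma}

\begin{proof}
Extend the calendars periodically to $\mathbb Z$. Fix a center for each
independent set, and let $\psi(t)$ be the center of the set that is happy at
time $t$. Then $\psi$ is periodic, say with period $Q$. For $x$ in the range of
$\psi$ put $\gamma_x(t)=t''-t'$, where $t'\le t<t''$ are consecutive occurrences
of $x$ in $\psi$. A gap of length $\gamma$ contributes $1/\gamma$ at each of
$\gamma$ times. So $\sum_{t=0}^{Q-1}1/\gamma_x(t)$ is the number of occurrences
of $x$ in a period, and
\[
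\sum_{t=0}^{Q-1}\sum_x\frac1{\gamma_x(t)}=Q .
\]
Fix $t$ for which the inner sum is at most $1$, and let $\gamma_x=\gamma_x(t)$.

Now consider a level. We may assume that $P$ is an integer. Let $n(P)$ be the
number of $x$ with $\gamma_x\le P$. For a node $v$ of the level, let
$t_1\le t<t_2<\dots<t_s$ be consecutive members of $A_v$, and put
$x_i=\psi(t_i)$. The points $x_i$ depend only on the residue class $A_v$. The
times $t_i$ lie in $J=(t-P,\,t+(s-1)P]$, which has $sP$ elements. Call a point
\emph{frequent} if $\psi$ takes it as a value more than $\sqrt m$ times on $J$.

Applying (C) at each time in $J$, the nodes with $x_i\notin S_v$ for some $i$
have measure at most $7sP/(gm^{1/3})$. Every other node contains all of its
points $x_i$ and falls under one of four cases, which we bound by (S$_s$).
\begin{enumerate}
\item $x_1=x_2$. Then $\gamma_{x_1}\le t_2-t_1\le P$. These nodes have measure
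at most $n(P)/g$.
\item The points $x_1,\dots,x_s$ are distinct. There are at most $P^2$ residue
classes with modulus at most $P$, and each prescribes $s$ points of $S_v$. These
nodes have measure at most $P^2/(gm^{s-1})$.
\item Some $x_i$ is frequent. There are at most $sP/\sqrt m$ frequent points, so
these nodes have measure at most $sP/(g\sqrt m)$.
\item $x_1\ne x_2$, and for some $i<j$ the point $x_i=x_j$ is not frequent. The
class $A_v$ is determined by $(i,j,t_i,t_j)$. There are at most $sP$ choices for
$t_i$ and then at most $\sqrt m$ for $t_j$, so at most $\binom s2sP\sqrt m$
classes arise. Each prescribes two distinct points of $S_v$. These nodes have
measure at most $\binom s2sP/(g\sqrt m)$.
\end{enumerate}
Since $s+s\binom s2\le s^3$, adding the bounds gives $1\le n(P)/g+\eta$.
\end{proof}

\subsection{The Price of Periodicity}

\begin{theorem}\label{t:lnk}
For large $k$ there is a feasible instance with demands at most $k$, and hence
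with a $k$-colorable graph, on which every periodic schedule needs stretch at
least $\ln k-10\ln\ln k-O(1)$. The instance has a schedule of stretch $1$ in
which any two gaps of a node differ by less than $4\ln^{10}k$.
\end{theorem}

\begin{proof}
Let $m$ be the power of two with $\ln^{10}k\le m<2\ln^{10}k$, and let
$\ell=\lfloor k/m\rfloor-1$. Take the complete layered instance with levels
$(im,m)$ for $1\le i\le\ell$. Its demands are $(i+1)m\le k$, and in its original
schedule the gaps of a node differ by less than $2m$.

Consider a periodic schedule of stretch $\alpha$, where we may assume
$\alpha\le\ln k$. On level $i$, where $g=im$, the periods are at most
$P_i=\alpha(i+1)m\le2g\ln k$. Apply Lemma~\ref{l:rec} with
$s=\lceil\ln k\rceil$. The first two terms of~\eqref{e:eta} are $O(\ln^{-4/3}k)$
and $O(1/\ln k)$. The third is at most $4k\ln^2k/m^{s-1}$, and $m^{s-1}\ge k^2$
for large $k$. So a single $\eta=O(1/\ln k)$ serves for all levels. Writing
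$n(y)$ for the number of $x$ with $\gamma_x\le y$, we get
\[
1\ \ge\ \sum_x\frac1{\gamma_x}=\int_0^\infty\frac{n(y)}{y^2}\,dy
\ \ge\ \sum_{i=1}^{\ell}(1-\eta)\,im\Big(\frac1{P_i}-\frac1{P_{i+1}}\Big)
=\frac{1-\eta}{\alpha}\sum_{i=1}^{\ell}\frac{i}{(i+1)(i+2)} .
\]
The last sum is $\ln\ell-O(1)=\ln k-10\ln\ln k-O(1)$, and multiplying it by
$1-\eta$ changes it by $O(1)$.
\end{proof}

For the next two theorems a cruder summation is enough. Suppose that the values
of $g$ on the levels are distinct powers of two, each at least $4$, and that on
each level Lemma~\ref{l:rec} applies with a bound $P_g$ and with $\eta\le1/2$.
Sort the $\gamma_x$ in increasing order. Those with ranks in $(g/4,g/2]$ are at
most $P_g$, and these ranges of ranks are disjoint. Hence
\begin{equation}\label{e:dyadic}
\sum_g\frac{g}{P_g}\le4 .
\end{equation}

\begin{theorem}\label{t:kraft}
Let $f$ be a positive nondecreasing function on the positive integers. The
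following are equivalent.
\begin{enumerate}
\item There is a constant $K$ such that every feasible instance has a periodic
schedule in which each node $v$ has period at most $Kf(w_v)$.
\item $\sum_w1/f(w)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the series converges, let $K$ be twice its sum. Round each $Kf(c)$ down to a
power of two. The reciprocals then sum to at most $1$, so
Observation~\ref{o:greedy} gives disjoint classes to the colors of
Observation~\ref{o:color}. Node $v$ has period at most $Kf(c(v))\le Kf(w_v)$.

Conversely, assume the first statement and put $P_g=Kf(2g)$ for each power of
two $g$. The terms $g/P_g$ with $P_g>g^{1.1}$ have a finite sum. If
$P_g\le g^{1.1}$, then~\eqref{e:eta} with $m=g$ and $s=4$ gives $\eta\le1/2$ once
$g$ exceeds an absolute constant. Take any finite set of such $g$, and the
complete layered instance with levels $(g,g)$. Its demands are $2g$, so
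\eqref{e:dyadic} holds for this set. Thus $\sum_j2^j/f(2^{j+1})<\infty$, and
$\sum_w1/f(w)$ converges by Cauchy condensation.
\end{proof}

\begin{theorem}\label{t:logn}
Over feasible instances with at most $n$ nodes, the worst-case stretch of the
best periodic schedule is $\Theta(\log n)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{t:upper} with $k=n$. For the lower bound let $n$
be large, and put $a=\lfloor(\log n)/20\rfloor$, $m=2^{4a}$ and $N=2^am$. Use the
levels $(2^im,m)$ for $0\le i\le a$. A cohort has at most $2^a$ windows. Label
them by distinct elements $e$ of the field $\mathbb F_m$, and identify the points
of each window with $\mathbb F_m$. For each cohort, and each polynomial $h$ over
$\mathbb F_m$ of degree at most $3$, create a node whose transversal contains the
point $h(e)$ of window $e$. This layered instance has fewer than
$2^{a+1}m^4\le m^5\le n$ nodes.

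Any four values of a random $h$ are independent and uniform, so (S$_4$) holds.
To check (C), let $I$ be a nonempty independent set. If its transversals have a
common point, that point is a center. Otherwise fix $u\in I$, and for each
$x\in S_u$ fix $u_x\in I$ with $x\notin S_{u_x}$. Every member of $I$ contains
some $x\in S_u$ and some $y\in S_{u_x}$, and $y\ne x$. There are at most
$2^{2a}=\sqrt m$ such pairs. So $I$ has measure at most $1/(g\sqrt m)$ on each
level, and every point is a center.

Consider a periodic schedule of stretch $\alpha\le a$, and put $P_g=2\alpha g$.
With $s=4$, \eqref{e:eta} gives $\eta=O(a\,m^{-1/3}+a^2Nm^{-3})\le1/2$. By
\eqref{e:dyadic}, $(a+1)/(2\alpha)\le4$. Hence every periodic schedule needs
stretch at least $(\log n)/160$.
\end{proof}

\section{Lightweight Schedules}\label{s:light}

A family may be willing to remember more than one date and one period. We now
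allow arbitrary calendars and limit only how many different ones are used.

\begin{definition}
Let $b$ be a nondecreasing integer-valued function on the positive integers with
$b(w)\ge\max\{4,\log^2w\}$. A schedule is {\em $b$-light} if, for every $w$, the
nodes of demand $w$ have at most $2^{b(w)}$ different calendars. Let
$F(w)=w\,b(w)$, let $F^{(i)}$ be its $i$-th iterate, and let $b^*(k)$ be the
least $i$ with $F^{(i)}(1)>k$.
\end{definition}

Thus a node that knows its demand names its calendar with $b(w_v)$ bits. The
lower bound allows the meaning of these bits to depend on the whole instance. In
the upper bound it depends only on $b$ and $k$.

\begin{theorem}\label{t:light}
For every such $b$ and every $k\ge1$, over feasible instances with demands at
most $k$, the worst-case stretch of the best $b$-light schedule is
$\Theta(b^*(k))$. The implied constants are absolute.
\end{theorem}

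\subsection{Lower Bound}

A node of demand $1$ needs stretch at least $1$, so the following lemma gives the
lower bound.

\begin{lemma}
Let $\alpha$ be a positive integer with $b^*(k)>58\alpha$. Then some feasible
instance with demands at most $k$ has no $b$-light schedule of stretch $\alpha$.
\end{lemma}

\begin{proof}
Put $g_0=2^{30\lceil\sqrt\alpha\rceil}$, so that $g_0^{1/3}\ge560\alpha$ and
$b(2g_0)\ge\alpha$. Let $g_{i+1}$ be the least power of two exceeding
$320\alpha g_ib(2g_i)$. Take the complete layered instance with levels
$(g_i,g_i)$ for $0\le i\le6\alpha$. Its demands are $2g_i$. Since $b\ge4$, we have
$2g_0\le F^{(16\alpha)}(1)$ and
\[
2g_{i+1}\le2g_i\cdot640\alpha\,b(2g_i)\le2g_i\,b(2g_i)^7\le F^{(7)}(2g_i).
\]
So all demands are at most $F^{(58\alpha)}(1)\le k$.

Suppose that there is a $b$-light schedule of stretch $\alpha$. Let
$T=2\alpha g_{6\alpha}$. Choose a center for the happy set of each holiday in
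$[0,T)$, and let $u_x$ be the fraction of these holidays with center $x$.

Fix a level $(g,g)$, and write $P=2\alpha g$ and $B=b(2g)$. Call $x$
\emph{common} if $u_x>10/g$, \emph{rare} if $u_x<1/(16BP)$, and \emph{typical}
otherwise. By the choice of $g_{i+1}$, no point is typical for two levels. We
show that
\begin{equation}\label{e:typical}
\sum_{x\text{ typical}}u_x>\frac1{6\alpha}.
\end{equation}
Summing over the levels then contradicts $\sum_xu_x=1$.

Cut $[0,T)$ into $T/P$ intervals of length $P$. For each calendar $A$ used on the
level, select one holiday of $A$ in each interval, and let $\pi_A(x)$ be the
fraction of the selected holidays with center $x$. Then $\pi_A$ is a probability
measure on $X$, and $\pi_A(x)\le Pu_x$. For a uniformly random node $v$ of the
level, each of the following events has probability at most $1/10$.
\begin{enumerate}
\item \emph{$S_v$ contains a common point.} There are at most $g/10$ common
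points, and each lies in $S_v$ with probability $1/g$.
\item \emph{$\pi_{A_v}(X\setminus S_v)\ge1/4$.} By (C), the expectation of the
left side is at most $(P/T)\cdot T\cdot7g^{-4/3}=14\alpha g^{-1/3}\le1/40$. Apply
Markov's inequality.
\item \emph{The rare points of $S_v$ have $\pi_{A_v}$-measure at least $1/4$.}
Fix a calendar $A$, and let $Y$ be $16B$ times the $\pi_A$-measure of the rare
points of $S_v$. The level has a single cohort, so $Y$ is a sum of independent
variables with values in $[0,1]$, one for each window. Also $\E Y\le16B/g\le B$.
Hence $\E e^Y\le e^{(e-1)\E Y}\le e^{2B}$ and $\Pr[Y\ge4B]\le e^{-2B}$. A union
bound over the calendars gives $2^Be^{-2B}\le1/10$.
\end{enumerate}
If none of these events occurs, the typical points of $S_v$ have
$\pi_{A_v}$-measure at least $1/2$. Therefore
\[
\frac7{20}\le\E\sum_{x\in S_v\text{ typical}}Pu_x
=2\alpha\sum_{x\text{ typical}}u_x ,
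\]
which proves~\eqref{e:typical}.
\end{proof}

\subsection{Upper Bound -- Replaying a Prefix}

Nodes with comparable demands can repeat a common prefix of the original
schedule, and the resulting groups can take turns.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm -- Prefix Replay}

{\sf Input: a schedule of stretch $1$ for an instance with demands at most $k$.
\begin{enumerate}
\item Put $L_0=1$ and $L_{i+1}=L_i\lfloor\sqrt{b(L_i)}\rfloor$. Let $r$ be least
with $L_r>k$.
\item Node $v$ joins group $i$ if $L_i\le w_v<L_{i+1}$. For each
$0\le j<\lfloor L_{i+1}/w_v\rfloor$, it remembers one of its happy holidays in
$[jw_v,(j+1)w_v)$.
\item A node of group $i$ is happy on holiday $rt+i$ whenever it remembers
$t\bmod L_{i+1}$.
\end{enumerate}}
{\bf end Algorithm}
\end{minipage}}

\begin{lemma}
Prefix Replay produces a $b$-light schedule of stretch $12\,b^*(k)$.
\end{lemma}

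\begin{proof}
Two nodes that are happy together belong to the same group and were happy
together in the original schedule, so they are not adjacent. A node of demand $w$
in group $i$ remembers $h=\lfloor L_{i+1}/w\rfloor$ holidays, where
$1\le h\le\sqrt{b(w)}$. This leaves at most $w^h\le2^{b(w)}$ possible calendars,
since $\log w\le\sqrt{b(w)}$.

Consecutive remembered holidays are less than $2w$ apart. The gap that wraps
around modulo $L_{i+1}$ is less than $3w$, because $L_{i+1}<(h+1)w$. So the wait
is at most $3rw$. Finally, $\lfloor\sqrt y\rfloor^4\ge y$ for $y\ge4$, so
$L_{i+4}\ge F(L_i)$ and $r\le4b^*(k)$.
\end{proof}

This completes the proof of Theorem~\ref{t:light}.

\section{Open Problems}

We have the leading constant in terms of the chromatic number, but not in terms
of the number of nodes. There it lies between the constant of
Theorem~\ref{t:logn} and the one in $\ln n$.

The price of periodicity is bounded on cliques and on graphs of bounded chromatic
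number. It would be interesting to know whether it is bounded on perfect graphs,
or at least on chordal graphs.

Finally, in Theorem~\ref{t:lnk} the gaps of a node in the original schedule vary
by a polylogarithmic amount. Does a logarithmic lower bound still hold if they
may vary by only one or two holidays?

\appendix
\section*{Appendix}

\section{Details on Intersecting Families}

Here we prove the two lemmas used in Lemma~\ref{l:center}. An \emph{$m$-frame} is
a set of $m$-windows, possibly empty, and $\nu$ is the uniform probability measure
on its transversals. Recall that window lengths are powers of two and at least
$2$. Neither bound depends on the number of windows, which is what allows levels
of very different scales in one instance.

\begin{lemma}\label{l:cross}
Let $\mathcal A$ and $\mathcal B$ be families of transversals of an $m$-frame and
an $m'$-frame, respectively. If every set in $\mathcal A$ meets every set in
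$\mathcal B$, then $\nu(\mathcal A)\,\nu(\mathcal B)\le4/(mm')$.
\end{lemma}

\begin{proof}
Assume $m\ge m'$, and put $\rho=2/\sqrt{mm'}\le1$. Choose a uniform transversal
$S$ of the first frame. Each window $W'$ of the second frame lies in one aligned
interval of length $m$, so it contains at most one point of $S$. Form $S'$ by
choosing a uniform point of each $W'\setminus S$, independently. Then
$S\cap S'=\emptyset$.

The pair $(S,S')$ splits into independent pieces, one for each window $W$ of the
first frame. This piece consists of the point $y\in S\cap W$ and the points
$z=(z_1,\dots,z_l)$ of $S'$ in the windows $W'_1,\dots,W'_l\subseteq W$ of the
second frame. All other points of $S'$ are uniform and independent of the rest.
Relative to the uniform measure, $(y,z)$ has density
\[
1+\frac{1-m'\,\mathbf 1[z_i=y]}{m'-1}\quad\text{if }y\in W'_i,
\qquad\text{and}\qquad 1\quad\text{if }y\notin\textstyle\bigcup_iW'_i .
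\]
The average of this density over $y$ is $1$. So $z$ is uniform, and hence so is
$S'$. For $\phi:W\to\mathbb R$, with mean $\bar\phi_i$ on $W'_i$, the same formula
gives
\begin{equation}\label{e:op}
\E[\phi(y)\mid z]=\E\phi-\frac{m'}{m(m'-1)}\sum_{i=1}^l\big(\phi(z_i)-\bar\phi_i\big).
\end{equation}
By the law of total variance, the variances of $\phi$ on the windows $W'_i$ sum to
at most $(m/m')\Var\phi$. So the variance of~\eqref{e:op} is at most
\[
\frac{m'}{m(m'-1)^2}\Var\phi\le\rho^2\Var\phi .
\]

The operator $M\phi=\E[\phi(S)\mid S']$ is the tensor product of the
operators~\eqref{e:op}. Write $\phi=\sum_D\phi_D$ for the orthogonal
(Efron--Stein) decomposition, in which $\phi_D$ depends only on the set $D$ of
windows and has mean zero in each of them. Each factor of $M$ fixes constants and
maps functions of mean zero to functions of mean zero, with norm at most $\rho$.
Hence the $M\phi_D$ are orthogonal and $\|M\phi_D\|_2\le\rho^{|D|}\|\phi_D\|_2$. In
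particular, $M$ has norm at most $\rho$ on functions of mean zero. With
$a=\nu(\mathcal A)$ and $a'=\nu(\mathcal B)$, we obtain
\[
0=\Pr[S\in\mathcal A,\ S'\in\mathcal B]
=aa'+\langle M(\mathbf 1_{\mathcal A}-a),\mathbf 1_{\mathcal B}\rangle
\ge aa'-\rho\sqrt{aa'} ,
\]
so $aa'\le\rho^2$.
\end{proof}

\begin{lemma}\label{l:flat}
Let $\mathcal A$ be a family of pairwise intersecting transversals of a nonempty
$m$-frame. Suppose that $\nu(\mathcal A\mid x\in S)\le m^{-1/2}$ for every point
$x$ of the frame. Then $\nu(\mathcal A)\le7m^{-4/3}$.
\end{lemma}

\begin{proof}
Let $\phi=\mathbf 1_{\mathcal A}$ and $a=\nu(\mathcal A)$, and assume $a>0$. Let
$h=\sum_W\phi_{\{W\}}$ be the part of $\phi$ of degree one, and let $V=\E h^2$. By
Parseval's identity and Lemma~\ref{l:cross}, $V\le a\le2/m$.

Use the preceding proof with two equal frames. Then~\eqref{e:op} shows that
$M\phi_D=(-1/(m-1))^{|D|}\phi_D$. Since $\sum_D\|\phi_D\|_2^2=a$ and $m-1\ge m/2$,
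\begin{equation}\label{e:hoffman}
0=\langle M\phi,\phi\rangle\ge a^2-\frac{2V}{m}-\frac{8a}{m^3}.
\end{equation}

The value of $\phi_{\{W\}}$ at $x\in W$ is $\nu(\mathcal A\mid x\in S)-a$. As $a$ is
an average of these conditional measures, $|\phi_{\{W\}}|\le m^{-1/2}$. The
functions $\phi_{\{W\}}$ are independent and have mean zero, so
\[
\E h^4\le V/m+3V^2\le7V/m .
\]
H\"older's inequality gives $V=\E[\phi h]\le a^{3/4}(7V/m)^{1/4}$, and therefore
$V\le2a\,m^{-1/3}$. Substituting in~\eqref{e:hoffman} yields
$a\le4m^{-4/3}+8m^{-3}\le7m^{-4/3}$.
\end{proof}

\end{document}
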